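# Dynamic Allocation Without Bias in Nested Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nested simulation replaces the loss in each scenario by an average of inner step trials, which biases estimates of tail risk. Stopping the inner step early saves effort, but shifts the bias by an amount that depends on the unknown distribution of pricing errors. We ask whether early stopping can cancel the bias exactly, whatever that distribution may be. For conditionally i.i.d. unbiased trials with a finite mean, it can. We give a stopping rule with no tuning parameters whose output is unbiased for the expected excess loss over any threshold. It uses more than $n$ trials with probability at most $24/(n+1)$. When capped at $N$ trials, it has exactly the bias of the $N$-trial estimator, for loss probabilities as well, at an average cost of $O(\log N)$ trials. Under a moment condition slightly stronger than finite variance, the uncapped rule estimates the expected excess at the canonical Monte Carlo rate at almost every threshold, with no smoothness assumption. Among unbiased rules whose outputs have inverse-square tails, the worst-case tail of its effort is optimal up to a logarithm.

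JEL Codes: C15, G32

Key words: nested simulation, dynamic allocation, unbiased estimation, expected shortfall, random walk

---

When a portfolio must be repriced by simulation in every risk scenario, pricing noise spreads out the loss distribution. Gordy and Juneja (2008) show that, under a smoothness assumption, $N$ inner trials leave a bias of order $1/N$. They also propose a dynamic allocation scheme, which abandons a scenario when a preliminary estimate falls well below the loss threshold. Early stopping pushes the bias down while noise typically pushes it up, and in their Gaussian example one choice of tuning parameters makes the two effects nearly cancel. That choice depends on the distributions of the loss and of the pricing error.

In this paper, we ask whether a single rule can make the cancellation exact for every distribution. We find a simple one. If the first trial is at or below the threshold, stop. If the first two are above it, stop. Otherwise start a random walk from each of the two trials, and keep extending the walk whose record high is lower until it falls back through zero. The lower record is an unbiased estimate of the bias of the single-trial estimator of excess loss, so we subtract it.

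The rule needs no variance estimate, choice of levels or auxiliary randomization. For the expected excess loss, it is unbiased under a first moment alone. Its variance and mean effort are finite under second moments and a logarithmic condition on the distance from the loss to the threshold. For Expected Shortfall, a pilot run and local density bounds give the canonical rate. In a large diversified portfolio with a bounded loss density, the mean number of trials approaches one plus the exceedance probability, and the variance approaches that of exact pricing.

Much has been done since Gordy and Juneja to accelerate nested simulation. For a budget $\Gamma$, their static estimator has mean square error of order $\Gamma^{-2/3}$. Broadie et al. (2011) improve on this by sequential allocation, and Liang et al. (2024) by jackknifing. Multilevel methods go further (Bujok et al., 2015). Giles and Haji-Ali (2019) reach accuracy $\varepsilon$ at cost $O(\varepsilon^{-2})$ for Expected Shortfall and $O(\varepsilon^{-2}\log^2\varepsilon)$ for loss probabilities. They assume a bounded density for the standardized distance to the threshold and a uniformly bounded standardized moment of order above two. Recent preprints treat nested Expected Shortfall (arXiv:2612.06986) and the minimax cost of adaptive sampling for convex losses (arXiv:2612.50848).

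The established route to exact unbiasedness is to truncate a multilevel sum at a random level (McLeish, 2011; Rhee and Glynn, 2015; Blanchet and Glynn, 2015). For a function with a kink, Zhou et al. (2023) obtain finite variance and mean cost from $2+\delta$ moments, a linear bound on the probability of lying near the kink, and a suitably tuned level distribution. For the expected excess, we replace the density or margin bound by a logarithmic moment, require essentially two moments, and remove the tuning. The same rule also handles errors of infinite variance. For loss probabilities we obtain exact unbiasedness, but we do not improve on the multilevel error rate.

Our ingredients come from other fields. The correction we subtract is the range of a rainflow cycle in fatigue analysis (Rychlik, 1987), or the persistence of a local minimum in topology (Edelsbrunner et al., 2002). It is well known that these quantities sum to half the total variation of a closed path. Baryshnikov (2019) studies them, and their left-right asymmetry, for Brownian motion with drift. Our capped identity is a two-sided relative of a formula of Kac (1954) and Spitzer (1956). To our knowledge, these objects have not been used to debias a simulation, and the resulting guarantees are new.

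Section 1 fixes notation. Section 2 describes the rule and analyzes it within one scenario, and Section 3 applies it to risk measures. An example is solved in Section 4, and a lower bound is given in Section 5. Proofs are in the appendix.

## 1 Model framework

The outer step draws a scenario $\xi$, which determines the loss $Y=Y(\xi)$. Inner trial $i$ returns $Y+Z_i$. Given $\xi$, the pricing errors $Z_i$ are i.i.d. and integrable, with mean zero and variance $\sigma_\xi^2\le\infty$. Their distribution may depend on $\xi$ in any way. A trial may reprice the positions independently, simultaneously, or by sub-sampling as in Giles and Haji-Ali (2023).

We write $P_\xi$ and $\mathrm E_\xi$ for probability and expectation given $\xi$, and $x^+=\max(x,0)$. For a threshold $u$, put
$$X_i=Y+Z_i-u,\qquad \mu=\mathrm E_\xi[X_i]=Y-u .$$
The static estimate of the loss is $\tilde Y_N=Y+N^{-1}\sum_{i\le N}Z_i$. Our targets are
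$$\alpha=P(Y>u),\qquad \pi(u)=\mathrm E[(Y-u)^+].$$
Effort is counted in inner trials. Every scenario uses at least one, so a fixed cost per scenario changes total effort by at most a constant factor.

## 2 Simulation framework

In each scenario we keep a *forward* sum $R$ and a *backward* sum $B$, both starting at zero. Let $M$ and $M'$ be the highest values they have reached so far, zero included. In each round, we execute whichever of the following steps applies.

1. If $M\le M'$, draw a new $X$ and add it to $R$. Stop if $R\le0$.
2. If $M>M'$, draw a new $X$ and subtract it from $B$. Stop if $B<0$.

Let $T$ be the number of trials drawn, and let $\Delta=\min(M,M')$ at the stop. If the forward sum caused the stop, let $G$ be minus the number of forward steps after which $R$ first equaled $M$. If the backward sum caused it, let $G$ be the number of backward steps after which $B$ last equaled $M'$. With $X_1$ the first trial, the outputs are
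$$\hat e=X_1^+-\Delta,\qquad \hat a=1[X_1>0]+G. \tag{1}$$

If $X_1\le0$, then $T=1$ and both outputs are zero. If the first two trials are positive, then $T=2$ and the outputs are $X_1$ and $1$. Further work is done only when the first trial exceeds the threshold and the second does not.

The rule can be *capped* at $N$ trials. Arrange $N$ slots on a circle. The forward sum reads slots $1,2,\dots$ and the backward sum reads slots $N,N-1,\dots$, each continuing around the circle. An empty slot is filled by a new trial, and a filled slot is reused. The capped rule draws $\min(T,N)$ trials, and it agrees with the uncapped rule when $T\le N$.

### 2.1 Bias

Index the trials by all the integers, and give $X_1,X_2,\dots$ to the forward sum and $X_0,X_{-1},\dots$ to the backward sum. Define
$$R_n=X_1+\dots+X_n,\qquad B_n=-(X_0+\dots+X_{1-n}).$$
The forward walk *dies* at $\tau=\inf\{n\ge1:R_n\le0\}$, and the backward walk at $\tau'=\inf\{n\ge1:B_n<0\}$. Their heights are
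$$D=\sup_{0\le n<\tau}R_n,\qquad D'=\sup_{0\le n<\tau'}B_n .$$
The rule stops when the walk with the lower record dies, so it returns $\Delta=\min(D,D')$.

The two walks are the halves of a single two-sided path. If water is poured in at the origin, $\Delta$ is the depth it reaches before spilling toward a lower point. On average, this depth equals the part of an upward step that is cancelled by downward steps.

**Lemma 1** *If $(X_i)$ is stationary, ergodic and integrable with mean $\mu$, then*
$$\mathrm E[\min(D,D')]=\mathrm E[X_1^+]-\mu^+ .$$

The right side is the bias of the single-trial estimator. This leads to our main result.

**Proposition 1** *In every scenario, the capped and uncapped rules stop almost surely.*

*(a) For the uncapped rule, $\mathrm E_\xi[\hat e]=(Y-u)^+$. If $Y\ne u$, then also $\mathrm E_\xi[\hat a]=1[Y>u]$.*

*(b) For the rule capped at $N$,*
$$\mathrm E_\xi[\hat e]=\mathrm E_\xi[(\tilde Y_N-u)^+],\qquad \mathrm E_\xi[\hat a]=P_\xi(\tilde Y_N>u).$$

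By part (b), any formula for the bias of these two static estimators applies unchanged to the capped rule.

Two features of part (a) cannot be avoided. The number of trials is unbounded, and no fixed number suffices even for Gaussian errors (Blumenthal and Cohen, 1968). The output $\hat e$ can be negative, and no nonnegative output can be unbiased for all error distributions (Jacob and Thiery, 2015).

### 2.2 Effort and variance

A walk with positive drift may survive forever, but then the other walk has negative drift. This opposition gives a bound on effort that is free of the distribution.

**Proposition 2** *(a) For every distribution of the trials,*
$$P_\xi(T>n)\le\frac{24}{n+1},\qquad n\ge0 .$$
*The rule capped at $N$ therefore draws at most $1+24\log N$ trials on average.*

*(b) If $Y\neq u$, then $\mathrm E_\xi[T]<\infty$. For each $1<p\le2$ there is a constant $c_p$ such that*
$$\mathrm E_\xi[(T-2)^+]\le c_p\log\left(1+\frac{\mathrm E_\xi|Z_1|^p}{|Y-u|^p}\right).$$

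Determining the sign of $Y-u$ with confidence takes of order $\sigma_\xi^2/(Y-u)^2$ Gaussian trials. Our mean effort is logarithmic in this ratio. The correction $\Delta$ is also small.

**Proposition 3** *The uncapped rule satisfies the following bounds.*

*(a) $P_\xi(\Delta>x)\le\sigma_\xi^2/x^2$ for all $x>0$.*

*(b) For $1<p<2$, $\ \mathrm E_\xi[\Delta^p]\le \dfrac{2}{(p-1)(2-p)}\,\mathrm E_\xi|Z_1|^p$.*

*(c) If $Y\ne u$, then $\mathrm E_\xi[\Delta^2]\le\sigma_\xi^2\left(9+2\log^+\dfrac{\sigma_\xi}{|Y-u|}\right)$.*

## 3 Estimating risk measures

From here on we use the uncapped rule. Let $\hat\pi_L$ be the average of $\hat e$ over $L$ independent scenarios, and let $\Gamma_L$ be the total number of trials drawn.

### 3.1 Estimating the expected excess loss

The canonical rate requires only that the loss not cluster too tightly at the threshold.

**Assumption 1** *$\mathrm E[X_1^2]<\infty$, $P(Y=u)=0$, and*
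$$\mathrm E\left[(1+\sigma_\xi^2)\log\left(1+\frac{\sigma_\xi}{|Y-u|}\right)\right]<\infty .$$

**Proposition 4** *(a) If $\mathrm E|X_1|<\infty$, then $\hat\pi_L$ is unbiased and strongly consistent for $\pi(u)$ at every $u$.*

*(b) Under Assumption 1, the variance $\mathrm V[\hat e]$ and the mean effort $\mathrm E[T]$ are finite, and*
$$\mathrm E[(\hat\pi_L-\pi(u))^2]=\frac{\mathrm V[\hat e]\,\mathrm E[T]}{\mathrm E[\Gamma_L]} .$$
*If $\mathrm E[Y^2]$ and $\mathrm E[\sigma_\xi^2\log(2+\sigma_\xi)]$ are finite, then Assumption 1 holds for Lebesgue-almost every $u$.*

*(c) If $\mathrm E[X_1^2]<\infty$, then at every $u$, $\ \hat\pi_L-\pi(u)=O_P(\sqrt{\log L/L})$ and $\Gamma_L=O_P(L\log L)$.*

*(d) If $\mathrm E|X_1|^p<\infty$ for some $1<p<2$, then $\mathrm E|\hat\pi_L-\pi(u)|^p=O(L^{1-p})$ at every $u$, and $\mathrm E[T]<\infty$ for almost every $u$.*

In case (b) the outputs are i.i.d. with the correct mean and finite variance, so the ordinary confidence interval is asymptotically valid without a bias correction. Part (c) covers even a threshold at which the loss has an atom. The rate in (d) is the usual one for averaging exact observations with $p$ moments. The algorithm is the same in all four cases.

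### 3.2 Estimating Expected Shortfall

In this subsection, $\alpha$ is a target tail probability and $y_\alpha$ is the corresponding Value-at-Risk. By Rockafellar and Uryasev (2002),
$$\mathrm{ES}_\alpha[Y]=\min_u\{u+\pi(u)/\alpha\},$$
and the minimum is attained at $y_\alpha$. As Giles and Haji-Ali (2019) also exploit, a rough estimate of $y_\alpha$ is therefore enough.

Let $\hat u$ be the sample $(1-\alpha)$-quantile from a static pilot run, with $\lceil\sqrt L\rceil$ scenarios and $\lceil\sqrt L\rceil$ trials in each. Compute $\hat\pi_L$ at threshold $\hat u$ from fresh scenarios.

**Proposition 5** *Suppose $\mathrm E[Y^2]$ and $\mathrm E[\sigma_\xi^2\log(2+\sigma_\xi)]$ are finite. Suppose there are an open interval $I\ni y_\alpha$ and constants $b_0,b_1>0$ such that*
$$P(Y\in A)\ge b_0|A|,\qquad \mathrm E\big[(1+\sigma_\xi^2)1[Y\in A]\big]\le b_1|A|$$
*for all Borel sets $A\subset I$, where $|A|$ is Lebesgue measure. Then*
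$$\hat u+\hat\pi_L/\alpha=\mathrm{ES}_\alpha[Y]+O_P(L^{-1/2}),$$
*and total effort is $O_P(L)$.*

### 3.3 Estimating the probability of large losses

Suppose $\mathrm E|Z_1|^p<\infty$ for some $1<p\le2$. By Proposition 2(b), $\mathrm E[T]<\infty$ whenever $\mathrm E\log(1+1/|Y-u|)<\infty$. This holds for almost every $u$ (see Appendix A.5). Since $|G|<T$, the output $\hat a$ is then integrable, and Proposition 1 gives $\mathrm E[\hat a]=\alpha$.

Thus the same trials yield an unbiased and strongly consistent estimator of the loss probability. We do not claim that it has finite variance. When mean square error is the criterion for this target, adaptive multilevel sampling has the better guarantee.

### 3.4 Large portfolio asymptotics

Consider $K$ positions of size $1/K$, repriced independently, with bounded pricing variance per unit of exposure. Then $\sigma_\xi^2=O(1/K)$. Gordy and Juneja find that one trial per scenario is optimal for loss probabilities when the budget grows more slowly than $K^3$. For budgets that grow faster, bias forces the number of trials upward. Our rule needs no such restriction.

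**Proposition 6** *Suppose $\mathrm E[Y^2]<\infty$, $\sigma_\xi^2\le s^2/K$, and $Y$ has a density bounded by $\bar f$. Then*
$$\mathrm E[T]=1+\alpha+O(K^{-1/2}),\qquad \mathrm V[\hat e]=\mathrm V[(Y-u)^+]+O(1/K),$$
*with constants that depend only on $s$ and $\bar f$.*

At a one percent threshold, the limiting effort is 1.01 trials per scenario. The bias is zero for every $K$ and every budget.

## 4 Numerical example

Fix a scenario in which $X=1$ with probability $q<1/2$ and $X=-1$ otherwise. Then $|\mu|=1-2q$. Put $\lambda=(1-q)/q$ and $d_k=1/(\lambda^k-1)$. The gambler's ruin formula gives, for $k\ge1$,
$$P_\xi(D\ge k)=|\mu|d_k,\qquad P_\xi(D'\ge k)=(\lambda-1)\lambda^kd_{k+1}.$$
Their product is $P_\xi(\Delta\ge k)=|\mu|(d_k-d_{k+1})$. This telescopes to $\mathrm E_\xi[\Delta]=q=\mathrm E_\xi[X^+]$, so $\hat e$ has mean zero, as it should.

The sum of all trials drawn is $-1$ if $T=1$. Otherwise it is $-\Delta$ if the forward walk dies, and $\Delta+2$ if the backward walk dies. Summation by parts and Wald's identity give
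$$\mathrm E_\xi[\Delta^2]=2|\mu|\sum_{k\ge1}d_k-q,$$
$$\mathrm E_\xi[T]=\frac1{|\mu|}+2\sum_{k\ge1}d_k-2\left(1-\frac1\lambda\right)\sum_{k\ge1}k\lambda^kd_k^2 .$$

Table 1: Effort and size of the correction for two-point trials

| $\lvert\mu\rvert$ | $1/\mu^2$ | $\mathrm E_\xi[T]$ | $\mathrm E_\xi[\Delta^2]$ |
|---|---|---|---|
| 0.5 | 4 | 1.72 | 0.43 |
| 0.1 | 100 | 3.51 | 1.78 |
| 0.01 | 10,000 | 5.96 | 4.00 |
| 0.001 | 1,000,000 | 8.29 | 6.29 |

By the classical expansion of the Lambert series $\sum d_k$, both moments equal $\log(1/|\mu|)+O(1)$ as $\mu\to0$. The logarithms in Propositions 2 and 3 are therefore of the right order for our rule, although the constant 24 is conservative.

## 5 A lower bound on effort

Any unbiased rule can be made cheaper by discarding scenarios at random and inflating the surviving outputs. A lower bound on effort must therefore restrict the size of the output. We impose the inverse-square tail that our rule has by Proposition 3(a).

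**Proposition 7** *Let the $X_i$ be $\mathcal N(\mu,1)$. Consider any rule, possibly randomized, that stops almost surely after $T$ trials and returns $A$. Suppose that for all $|\mu|\le1$ and $x>0$,*
$$\mathrm E_\mu[A]=\mu^+,\qquad P_\mu(|A|>x)\le c_0/x^2 .$$
*Then there is $c>0$ such that, for all large $n$,*
$$\sup_{|\mu|\le1}P_\mu(T>n)\ge\frac{c}{n\log n}.$$

Hence Proposition 2(a) cannot be improved by more than a factor of order $\log n$, even by a rule designed for Gaussian errors of known variance.

## 6 Conclusion

Early stopping can remove the bias of nested simulation exactly. The bias of a single trial is the expected depth of a valley in the path of partial sums, and that depth can usually be found after very few steps. The identity behind this holds for every integrable error distribution, so the resulting estimator of expected excess loss has nothing to tune.

We have not closed the logarithmic gap in Section 5, and we have not obtained an efficient estimator of loss probabilities or Value-at-Risk. In another direction, Lemma 1 requires only stationarity and ergodicity. When $Y\ne u$, the output $\hat e$ thus remains unbiased if the trials come from an ergodic reversible Markov chain, started in equilibrium and run in both directions. Our bounds on effort and variance use independence, and extending them to that case remains open.

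## A Proofs

In Sections A.1–A.4 the scenario is fixed and we omit the subscript $\xi$. Let $S_0=0$ and $S_j-S_{j-1}=X_j$ for all integers $j$, so that $R_n=S_n$ and $B_n=S_{-n}$. Let $\Delta_i$ denote $\min(D,D')$ computed with site $i$ as the origin.

### A.1 Proof of Lemma 1

We count one quantity in two ways, as in the mass transport principle (Benjamini et al., 1999). A *valley at level $y$* is a maximal interval of integers on which $S\le y$, provided that the interval is finite. Its *floor* is the last site in it at which $S$ is smallest.

Site $i$ is the floor of a valley at level $y$ exactly when $S_i\le y$ and both walks from $i$ rise above $y-S_i$ before they die. Equivalently,
$$S_i\le y<S_i+\Delta_i .$$
Let $m(i,j)$ be the Lebesgue measure of the levels at which $i$ is the floor of a valley with right endpoint $j$. Then $\sum_jm(i,j)=\Delta_i$.

Put $\bar S_j=\sup_{k\le j}S_k$, which may be infinite. Site $j$ is the right endpoint of a valley at level $y$ exactly when $S_j\le y<\min(S_{j+1},\bar S_j)$. Therefore
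$$\sum_im(i,j)=X_{j+1}^+-w_j,\qquad w_j=(S_{j+1}-\bar S_j)^+ .$$
By stationarity, $\mathrm E[m(0,j)]=\mathrm E[m(-j,0)]$. Summing over $j$ gives
$$\mathrm E[\Delta_0]=\mathrm E[X_1^+]-\mathrm E[w_0].$$

The $w_j$ are stationary and ergodic, with $0\le w_j\le X_{j+1}^+$ and
$$\sum_{j=0}^{n-1}w_j=\Big(\max_{1\le k\le n}S_k-\bar S_0\Big)^+ .$$
We have $S_n/n\to\mu$ as $n\to\pm\infty$. In particular, $\bar S_0$ is finite when $\mu>0$. The right side divided by $n$ thus tends to $\mu^+$ in all cases, and the ergodic theorem gives $\mathrm E[w_0]=\mu^+$. ∎

### A.2 Proof of Proposition 1

The uncapped rule stops by Proposition 2(a), whose proof does not use the present result. The formula for $\mathrm E[\hat e]$ in part (a) then follows from Lemma 1.

*The capped rule stops.* Fix slot values $x_1,\dots,x_N$, extend them periodically, and let $s$ be their sum. Since $R_N=s$ and $B_N=-s$, a walk that survives $N$ steps never dies. The forward walk can do this only if $s>0$, and the backward walk only if $s\le0$.

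In an infinite run, then, exactly one walk would be advanced infinitely often, and the other record would eventually be constant. If $s\neq0$, the advancing walk tends to $+\infty$ and overtakes the other, a contradiction. If $s=0$, the advancing walk is the backward one. Within one period it takes every value of the forward walk, so $M'\ge M$, again a contradiction.

Hence the rule stops. The walk that dies does so within $N$ steps, so $|G|<N$ and $\Delta\le\sum|x_i|$.

*The capped outputs.* A uniformly random rotation of the periodic sequence is stationary and ergodic, with mean $\bar x=s/N$. By Lemma 1,
$$\frac1N\sum_{\text{rotations}}\hat e=\bar x^+ . \tag{2}$$

Now replace every $x_i$ by $x_i-\delta$, where $\delta>0$. This changes $R_n$ to $R_n-n\delta$ and $B_n$ to $B_n+n\delta$. The $N$ runs make finitely many comparisons. For small $\delta$, the tests $M\le M'$, $R\le0$ and $B<0$ all have the same outcomes as before.

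The new forward record is attained where the old one was first attained, and the new backward record where the old one was last attained. Thus $\Delta$ becomes $\Delta+\delta G$, and $\hat e$ becomes $\hat e-\delta\hat a$. Also, $\bar x^+$ becomes $\bar x^+-\delta1[\bar x>0]$. Applying (2) to both sequences and subtracting,
$$\frac1N\sum_{\text{rotations}}\hat a=1[\bar x>0]. \tag{3}$$
The joint distribution of the slot values is invariant under rotation. Taking expectations in (2) and (3) proves part (b).

*The uncapped output $\hat a$.* Let $\mu\ne0$, so that $\mathrm E[T]<\infty$ by Proposition 2(b). Run the capped and uncapped rules on the same stream of trials. Their outputs $\hat a$ agree when $T\le N$ and otherwise differ by at most $N+T\le2T$. Their means therefore differ by at most $2\mathrm E[T\,1[T>N]]$, which tends to zero. Finally, $P(\tilde Y_N>u)\to1[\mu>0]$ by the law of large numbers. ∎

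### A.3 Proof of Proposition 2

Splitting on the location of the last minimum of $S_0,\dots,S_m$ gives the classical identity (Feller, 1971, Chapter XII)
$$\sum_{k=0}^mP(\tau>k)P(\tau'>m-k)=1 .$$
By monotonicity,
$$P(\tau>m)P(\tau'>m)\le\frac1{m+1}, \tag{4}$$
$$P(\tau'=\infty)\,\mathrm E[\tau]\le1,\qquad P(\tau=\infty)\,\mathrm E[\tau']\le1, \tag{5}$$
where $0\cdot\infty=0$.

*Part (a).* Let $T_R$ and $T_B$ be the numbers of forward and backward steps, and let $m\ge1$. If $T_R>3m$, then $0<R_n\le D'$ for $1\le n\le3m$.

Let $Q_1$ and $Q_2$ be the ranges (maximum less minimum) of $R$ on $[m,2m]$ and on $[2m,3m]$. They are i.i.d., with distribution function $F$, say. They are independent of $D'$ and of the event $\{\tau>m\}$. With $Q=\max(Q_1,Q_2)$,
$$P(T_R>3m)\le P(\tau>m)\,P(D'>Q).$$

Suppose the backward walk rises above $x\ge0$ before it dies. From that time, its range over the next $m$ steps is at most $x$ with probability $F(x)$, and in that case it survives those steps. Hence
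$$P(D'>x)F(x)\le P(\tau'>m).$$
Each $F(Q_i)$ is stochastically at least as large as a uniform variable. It follows that $\mathrm E[1/F(Q)]\le\int_0^1t^{-1}\,2t\,dt=2$, and so $P(D'>Q)\le2P(\tau'>m)$. By (4),
$$P(T_R>3m)\le\frac2{m+1}.$$

If $T_B>3m$, then $0\le B_n<D$ for $n\le3m$, and the same argument applies with the walks exchanged. Thus $P(T>6m)\le4/(m+1)$, which is trivially true for $m=0$ as well. Taking $m=\lfloor n/6\rfloor$ gives the tail bound. Summing over $1\le n<N$ gives the bound for the capped rule.

*Part (b).* We treat $\mu<0$. For $\mu>0$, exchange the two walks.

The forward walk has negative drift, so $\mathrm E[T_R]\le\mathrm E[\tau]<\infty$. By Wald's identity, $\mathrm E[D]\le\mathrm E[\tau]\mathrm E[X_1^+]<\infty$. The backward walk has positive drift, so its mean passage time above $x$ is $O(1+x)$. It is independent of $D$ and is never advanced after it passes $D$. Therefore $\mathrm E[T]<\infty$.

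Now let $1<p\le2$ and $\mathrm E|Z_1|^p<\infty$. Define
$$U=\max_{n\le T_R}|R_n-n\mu|,\qquad U'=\max_{n\le T_B}|B_n+n\mu| .$$
Whether a trial is drawn, and which sum receives it, is determined by earlier trials. Both centered sums are therefore martingales in the order of drawing.

The inequality of von Bahr and Esseen (1965) bounds the $p$th absolute moment of a martingale by twice the sum of those of its increments. Together with Doob's inequality, it shows that $\mathrm E[U^p]$ and $\mathrm E[U'^p]$ are at most
$$2\Big(\frac p{p-1}\Big)^p\,\mathrm E|Z_1|^p\,\mathrm E[T].$$

Before its last step the forward sum is nonnegative, so $(T_R-1)|\mu|\le U$. Also, $M\le U$ throughout the run. Before its last step, if it makes one, the backward sum is below $M$, so $(T_B-1)|\mu|\le U+U'$. Hence $(T-2)|\mu|\le2U+U'$. Writing $J=(T-2)^+$ and $\rho=\mathrm E|Z_1|^p/|\mu|^p$, we obtain
$$\mathrm E[J^p]\le k_p\,\rho\,(2+\mathrm E[J]) \tag{6}$$
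for a constant $k_p$ depending only on $p$.

If $k_p\rho\le1/2$, then $J\le J^p$ and (6) give $\mathrm E[J]\le4k_p\rho$. Otherwise, take $n=\lceil(2k_p\rho)^{1/(p-1)}\rceil$. By part (a) and (6),
$$\mathrm E[J]\le\mathrm E[\min(J,n)]+\frac{\mathrm E[J^p]}{n^{p-1}}\le24\log(n+2)+1+\frac{\mathrm E[J]}2 .$$
In both cases, $\mathrm E[J]\le c_p\log(1+\rho)$. ∎

### A.4 Proof of Proposition 3

Let $h(t)=t^2$ for $0\le t\le1$ and $h(t)=2t-1$ for $t>1$. We first show that, for $x>0$,
$$P(\Delta>x)\le\eta,\qquad \eta=\mathrm E[h(|Z_1|/x)] . \tag{7}$$

Suppose $i<j$ and $\Delta_i,\Delta_j>x$. If $S_j\le S_i$, the forward walk from $i$ dies by site $j$. If $S_j>S_i$, the backward walk from $j$ dies by site $i$. In either case there is a site $k$ with
$$i<k<j,\qquad S_k>\max(S_i,S_j)+x .$$
The path therefore both rises and falls by more than $x$ between $i$ and $j$.

Assume $\mu\le0$. We count rises with the cumulative sum procedure of Page (1954). Put $W_0=0$ and $W_{k+1}=(W_k+X_{k+1})^+$, except that when this exceeds $x$ we record an alarm and set $W_{k+1}=0$. Every rise of more than $x$ contains an alarm.

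Let $g(w)=h(w^+/x)$. Its derivative lies in $[0,2/x]$ and has Lipschitz constant $2/x^2$, so
$$g(w+z)\le g(w)+g'(w)z+h(|z|/x).$$
Since $g$ is nondecreasing and $\mu\le0$, it follows that $\mathrm E[g(w+X_1)]\le g(w)+\eta$. Moreover,
$$g(W_{k+1})+1[\text{alarm at }k+1]\le g(W_k+X_{k+1}).$$
The expected number of alarms up to time $n$ is thus at most $n\eta$.

There is an alarm between any two sites of $[0,n]$ with $\Delta_i>x$. By stationarity, $(n+1)P(\Delta>x)\le1+n\eta$, and (7) follows as $n\to\infty$. For $\mu>0$, count falls instead of rises.

Part (a) follows from $h(t)\le t^2$. Part (b) follows from
$$\int_0^\infty px^{p-1}h(|z|/x)\,dx=\frac{2|z|^p}{(p-1)(2-p)} .$$

For part (c), we may assume $0<\sigma<\infty$. We again treat $\mu<0$, the other case following by exchanging the walks. Put $x_0=\max(\sigma,\sigma^2/|\mu|)$. By part (a),
$$\int_0^{x_0}2xP(\Delta>x)\,dx\le\sigma^2+2\sigma^2\log^+(\sigma/|\mu|).$$

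Kingman's (1962) inequality states that $\mathrm E[\sup_{n\ge0}R_n]\le\sigma^2/(2|\mu|)$. For $x\ge x_0$, a backward walk that has risen above $x$ therefore survives forever with probability at least $1/2$. Hence $P(D'>x)\le2P(\tau'=\infty)$.

Also, $D\le\max_{n\le\tau}(R_n-n\mu)$, so Doob's inequality gives $\mathrm E[D^2]\le4\sigma^2\mathrm E[\tau]$. By the independence of $D$ and $D'$, and by (5),
$$\int_{x_0}^\infty2xP(\Delta>x)\,dx\le2P(\tau'=\infty)\,\mathrm E[D^2]\le8\sigma^2 .$$
Adding the two integrals completes the proof. ∎

### A.5 Proof of Proposition 4

By Lemma 1, $\mathrm E_\xi[\Delta]\le\mathrm E_\xi[X_1^+]$. Thus $\hat e$ is integrable, and part (a) follows from Proposition 1.

The first claim in part (b) follows from Propositions 2(b) and 3(c), together with $\mathrm E[\Gamma_L]=L\,\mathrm E[T]$. For the second claim, note that
$$\log\left(1+\frac{\sigma_\xi}{|Y-u|}\right)\le\log(1+\sigma_\xi)+\log\left(1+\frac1{|Y-u|}\right). \tag{8}$$
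The integral of the last term over any bounded interval of thresholds is bounded uniformly in $Y$. By Tonelli's theorem, its expectation against any integrable weight is finite for almost every $u$. Take the weight $1+\sigma_\xi^2$.

For part (c), we have $P(\Delta>x)\le\mathrm E[\sigma_\xi^2]/x^2$. Truncate $\Delta$ at $\sqrt{L\log L}$. With probability tending to one, no scenario is affected. The truncated variable has second moment $O(\log L)$, and its mean differs from $\mathrm E[\Delta]$ by $o(L^{-1/2})$. Chebyshev's inequality gives the error bound. Similarly, truncating $T$ at $L\log L$ affects no scenario with probability tending to one, and leaves a mean of $O(\log L)$.

In part (d), Proposition 3(b) gives $\mathrm E|\hat e|^p<\infty$, and the von Bahr–Esseen inequality gives the rate. The claim on effort follows from Proposition 2(b) and
$$\log\left(1+\frac{\mathrm E_\xi|Z_1|^p}{|Y-u|^p}\right)\le\log(1+\mathrm E_\xi|Z_1|^p)+p\log\left(1+\frac1{|Y-u|}\right).$$
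∎

### A.6 Proof of Proposition 5

Let $I'\subset I$ be a compact interval with $y_\alpha$ in its interior. Uniformly over $u\in I'$, Chebyshev's inequality gives
$$|P(\tilde Y_N>u)-P(Y>u)|\le\mathrm E\left[(1+\sigma_\xi^2)\min\Big(1,\frac1{N(Y-u)^2}\Big)\right]=O(N^{-1/2}).$$
Here we use the bound $b_1$ when $Y\in I$, and the positive distance from $I'$ to the complement of $I$ otherwise.

The pilot's empirical distribution function is therefore within $O_P(L^{-1/4})$ of that of $Y$, uniformly on $I'$. The lower density bound gives $\hat u-y_\alpha=O_P(L^{-1/4})$.

The function $u+\pi(u)/\alpha$ has derivative $1-P(Y>u)/\alpha$. This vanishes at $y_\alpha$ and is Lipschitz on $I$. Hence
$$\hat u+\pi(\hat u)/\alpha-\mathrm{ES}_\alpha[Y]=O_P(L^{-1/2}).$$
By (8) and Propositions 2 and 3, $\mathrm V[\hat e]$ and $\mathrm E[T]$ are bounded uniformly over $u\in I'$. Conditioning on the pilot completes the proof. ∎

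### A.7 Proof of Proposition 6

Put $v=s/\sqrt K$. Since $T\ge2$ exactly when $X_1>0$,
$$\mathrm E[T]=1+P(X_1>0)+\mathrm E[(T-2)^+].$$
By Chebyshev's inequality and Proposition 2(b),
$$|P(X_1>0)-\alpha|\le\bar f\int\min(1,v^2/x^2)\,dx=O(v),$$
$$\mathrm E[(T-2)^+]\le c_2\bar f\int\log(1+v^2/x^2)\,dx=O(v).$$

Because $\mathrm E_\xi[\hat e]=(Y-u)^+$, the excess of $\mathrm V[\hat e]$ over $\mathrm V[(Y-u)^+]$ equals $\mathrm E[(\hat e-(Y-u)^+)^2]$. This is at most $2v^2+2\mathrm E[\Delta^2]$. By Proposition 3(c), $\mathrm E[\Delta^2]\le v^2(9+4\bar fv)$. ∎

### A.8 Proof of Proposition 7

We use the moment-matching method of Lepski et al. (1999), in the form given by Cai and Low (2011, Lemma 1). For each even $k$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose first $k$ moments agree and for which
$$\int|t|\,d(\nu_1-\nu_0)=2\delta_k .$$
Here $\delta_k$ is the error of best uniform approximation of $|t|$ by polynomials of degree $k$, and $k\delta_k$ tends to Bernstein's positive constant. The means agree, so the integrals of $t^+$ differ by $\delta_k$.

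Let $k$ be the least even integer with $k\ge8\log n$, and put $b=e^{-1}\sqrt{k/n}$. For large $n$, $b\le1$. Let $\mathrm E^i$ denote expectation when $\mu=bt$ and $t$ is drawn from $\nu_i$. Unbiasedness gives
$$\mathrm E^1[A]-\mathrm E^0[A]=b\delta_k\ge\frac{c'}{\sqrt{n\log n}} \tag{9}$$
for some $c'>0$.

Expand the likelihood ratios of the first $n$ trials, relative to $\mu=0$, in Hermite polynomials. The squared $L^1$ distance between the two mixture distributions is at most
$$4\sum_{j>k}\frac{(nb^2)^j}{j!}\le4\sum_{j>k}e^{-j}\le4n^{-8}.$$
The variable $A\,1[T\le n]$ depends only on those trials and on independent randomization. Splitting at $|A|=n^2$ and using $\mathrm E_\mu[|A|1[|A|>x]]\le2c_0/x$, we see that its two means differ by $O(n^{-2})$.

For the remaining part of $A$,
$$\mathrm E_\mu\big[|A|1[T>n]\big]\le\int_0^\infty\min\big(P_\mu(T>n),c_0/x^2\big)\,dx=2\sqrt{c_0P_\mu(T>n)} .$$
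The left side of (9) is thus at most $O(n^{-2})+4\sqrt{c_0\sup_{|\mu|\le1}P_\mu(T>n)}$, which proves the result. ∎

## References

Yuliy Baryshnikov. Time series, persistent homology and chirality. arXiv:1909.09846, 2019.

Itai Benjamini, Russell Lyons, Yuval Peres, and Oded Schramm. Group-invariant percolation on graphs. *Geometric and Functional Analysis*, 9:29–66, 1999.

Jose H. Blanchet and Peter W. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. In *Proceedings of the 2015 Winter Simulation Conference*, 2015.

Saul Blumenthal and Arthur Cohen. Estimation of the larger translation parameter. *Annals of Mathematical Statistics*, 39:502–516, 1968.

Mark Broadie, Yiping Du, and Ciamac C. Moallemi. Efficient risk estimation via nested sequential simulation. *Management Science*, 57(6):1172–1194, 2011.

Karolina Bujok, Ben M. Hambly, and Christoph Reisinger. Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives. *Methodology and Computing in Applied Probability*, 17:579–604, 2015.

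T. Tony Cai and Mark G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39(2):1012–1041, 2011.

Herbert Edelsbrunner, David Letscher, and Afra Zomorodian. Topological persistence and simplification. *Discrete and Computational Geometry*, 28:511–533, 2002.

*Efficient nested simulation for estimating the conditional value-at-risk of a conditional expectation.* arXiv:2612.06986, 2026.

William Feller. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, second edition, 1971.

Michael B. Giles and Abdul-Lateef Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification*, 7(2):497–525, 2019.

Michael B. Giles and Abdul-Lateef Haji-Ali. Sub-sampling and other considerations for efficient risk estimation in large portfolios. *Journal of Computational Finance*, 2023. arXiv:1912.05484.

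Michael B. Gordy and Sandeep Juneja. Nested simulation in portfolio risk measurement. Finance and Economics Discussion Series 2008-21, Federal Reserve Board, 2008.

Pierre E. Jacob and Alexandre H. Thiery. On nonnegative unbiased estimators. *Annals of Statistics*, 43(2):769–784, 2015.

Mark Kac. Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Mathematical Journal*, 21:501–509, 1954.

J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 49:315–324, 1962.

Oleg Lepski, Arkadi Nemirovski, and Vladimir Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

Guo Liang, Kun Zhang, and Jun Luo. A FAST method for nested estimation. *INFORMS Journal on Computing*, 2024.

Don McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 17:301–315, 2011.

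E. S. Page. Continuous inspection schemes. *Biometrika*, 41:100–115, 1954.

Chang-Han Rhee and Peter W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5):1026–1043, 2015.

R. Tyrrell Rockafellar and Stanislav Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 26(7):1443–1471, 2002.

Igor Rychlik. A new definition of the rainflow cycle counting method. *International Journal of Fatigue*, 9(2):119–121, 1987.

Frank Spitzer. A combinatorial lemma and its application to probability theory. *Transactions of the American Mathematical Society*, 82:323–339, 1956.

Bengt von Bahr and Carl-Gustav Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36:299–303, 1965.

*Where curvature matters in adaptive estimation of nested expectations.* arXiv:2612.50848, 2027.

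Zhengqing Zhou, Guanyang Wang, Jose H. Blanchet, and Peter W. Glynn. Unbiased optimal stopping via the MUSE. *Stochastic Processes and their Applications*, 2023. arXiv:2106.02263.
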